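\documentclass[letterpaper,11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage{tcolorbox}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks,citecolor=blue]{hyperref}
\tcbset{colback=blue!5!white,colframe=blue}
\newcommand{\mc}{\mathcal}
\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newtheorem{problem}{Problem}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\title{\LARGE\bf The Price of Asynchrony in Reinforcement Learning\\ under Corrupted Rewards}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Robust variants of Q-learning tolerate an $\eps$-fraction of corrupted rewards, with an error that does not grow with the number $N$ of state-action pairs. These guarantees require either synchronous samples or an adversary who cannot choose when to attack. We determine what happens without either assumption: the learner visits one pair per step for $T$ steps, and an adaptive adversary may corrupt $\eps t$ of the first $t$ rewards, for every $t$. We give an algorithm whose high-confidence error, after a polynomial burn-in, is optimal up to universal constants for \emph{every} transition kernel. In the worst case, asynchrony multiplies $\eps$ by $\Theta(1+N/\log T)$ if the learner has a simulator. Along a trajectory the factor is $1+N/\log T+\sqrt{N/\log\log T}$, up to logarithms that we make explicit. Dimension-free error is therefore attainable, but it takes $\exp(\Theta(N))$ samples in the first case and $\exp(\exp(\Theta(N)))$ in the second. The results cover heavy-tailed rewards of unknown scale, and also sliding-window and total attack budgets.
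\end{abstract}

\section{Introduction}
We consider a learner in a finite discounted Markov decision process (MDP) whose reward observations pass through an adversary. Maity and Mitra~\cite{MM24} proposed a strong-contamination model for this situation. The adversary sees everything and may rewrite rewards at will, provided that at every time at most an $\eps$-fraction of the rounds so far have been touched. They showed that Q-learning~\cite{WD92} fails in this model. They also showed that a robust variant learns the optimal value function up to an error proportional to $\sqrt{\eps}/(1-\gamma)$, whatever the size of the MDP. Their learner is \emph{synchronous}, meaning that each round contains a sample from every state-action pair. Among the problems they left open are lower bounds, asynchronous sampling, and learning without a known bound on the reward moments.

Later work~\cite{MM25,MM26} obtained the same error under asynchronous sampling, but for the Huber model, in which independent coin tosses decide which steps are corrupted. This removes the main difficulty. When samples arrive one at a time, a strong adversary can spend its whole budget on the few pairs that matter. The learner can respond by concentrating its own samples, since the adversary cannot borrow from future rounds. We ask how this contest ends.
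\begin{tcolorbox}
\emph{Q1. Can an asynchronous learner match the synchronous error under strong contamination?}\\
\emph{Q2. What is the smallest error achievable on a given MDP with $T$ samples?}
\end{tcolorbox}

\textbf{Contributions.} Let $N$ be the number of state-action pairs.

$\bullet$ \textbf{Problem Formulation.} We keep the attack budget of~\cite{MM24} and give the learner one sample per step, from a simulator or along a trajectory. We also treat sliding-window and total budgets. Each budget turns out to matter only through a number $K$ of time blocks. For the budget of~\cite{MM24}, $K\approx\log_2T$.

$\bullet$ \textbf{Hardness of Asynchronous Learning.} Theorem~\ref{thm:hard} shows that for every learner the corruption fraction is amplified by a factor of order at least
\begin{equation}\label{eq:Psi}
\Psi_{\rm sim}=1+\frac NK\quad\text{(simulator)},\qquad
\Psi_{\rm traj}=1+\frac NK+\sqrt{\frac{N}{\log(eK)}}\quad\text{(trajectory)}.
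\end{equation}
An accuracy that takes polynomially many samples under Huber contamination can thus take \emph{doubly exponentially} many under strong contamination, in a tabular MDP.

$\bullet$ \textbf{An Optimal Algorithm for Every Kernel.} Our main result, Theorem~\ref{thm:main}, identifies the optimal high-confidence error for each transition kernel, up to universal constants. It equals a geometric quantity that measures how well $K$ sampling distributions can monitor all policies. One algorithm attains it, without knowing the kernel or the scale of the rewards.

$\bullet$ \textbf{Worst-Case Rates.} Theorem~\ref{thm:worst} shows that $\Psi_{\rm sim}$ is tight up to a constant, and $\Psi_{\rm traj}$ up to logarithms. In particular the answer to Q1 is yes. The number of samples required is $\exp(\Theta(N))$ with a simulator and $\exp(\exp(\Theta(N)))$ along a trajectory.

Section~\ref{sec:regret} gives a consequence for regret. When policy values are well separated, regret $O(\log T)$ is possible in spite of $\eps T$ corruptions, provided $T$ is known in advance. If it is not, the optimal order is $T/(\log T\cdot\log\log T\cdots)$.

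\textbf{Related Work.} The sharpest asynchronous guarantee we know of in this line is~\cite{MM26}, which matches the lower bound of~\cite{MM25} under Huber contamination. Niss and Tewari~\cite{NT20} allow an adaptive adversary in bandits, but impose the budget on each arm separately, which rules out targeting. Most other work bounds only the total corruption, as in~\cite{LSSS21,WDZ22}. For a total budget and an adversary who sees the action, amplification by the dimension is known to be unavoidable in linear bandits~\cite{BLKS21} and in offline learning~\cite{ZCZS22}. This corresponds to our case $K=1$. Our attack, which erases the rewards of good actions, follows~\cite{LS19,BLKS21}.

Budgets on every prefix are classical in search with lies~\cite{AD91,Pelc02}. Borgstrom and Kosaraju~\cite{BK93} showed that under such a budget, finding a maximum takes exponentially many comparisons. Their result is the closest precedent for our simulator bound and for our geometrically growing phases. A trade-off of the form $\sqrt{\text{dimension}/\log(\text{queries})}$ appears in misspecified linear bandits~\cite{LSW20}, and in Barvinok's approximation of convex bodies by polytopes~\cite{Bar12}. In our setting it arises without function approximation. Other borrowed tools are credited where they are used.

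\section{Background and Problem Formulation}\label{sec:model}
\textbf{MDP Model.} The MDP has finite state and action spaces $\mc S$ and $\mc A$, a kernel $P$, a discount factor $\gamma\in(0,1)$, and a known initial distribution $\rho$. Write
\[
\mc X=\mc S\times\mc A,\qquad N=|\mc X|,\qquad H=1/(1-\gamma).
\]
The reward $r(x)$ at a pair $x$ has distribution function $F_x$ and mean $R(x)$. Fix $p\in(1,\infty]$ and set
\[
\beta=1-1/p,\qquad \bar r=\max_x\|r(x)\|_{L^p}<\infty .
\]
The bounded and finite-variance models of~\cite{MM24} correspond to $p=\infty$ and $p=2$.

Policies are stationary and may be randomized. The occupancy measure of $\pi$ is the distribution $(1-\gamma)\sum_{t\ge0}\gamma^t\Prob^\pi(x_t=\cdot)$. We denote it by $d^\pi_\rho$ when the first state has law $\rho$, and by $d^\pi_x$ when the first pair is $x$. Then
\[
V^\pi(\rho)=H\ip{d^\pi_\rho}{R},\qquad Q^\pi(x)=H\ip{d^\pi_x}{R},
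\]
and $V^*(\rho)$ and $Q^*(x)$ are the maxima over $\pi$. The set of all $d^\pi_\rho$ is a convex polytope~\cite{Put94}. Logarithms are natural unless marked. Until Section~\ref{sec:regret}, the letters $c$ and $C$, with or without subscripts, denote positive universal constants.

\textbf{Asynchronous Sampling.} At step $t=1,\dots,T$ the learner visits one pair $x_t=(s_t,a_t)$. A reward $r_t\sim F_{x_t}$ and a state $s_t'\sim P(\cdot|x_t)$ are drawn independently. The learner sees $s'_t$ and a reported reward $y_t$. Learners may be adaptive and randomized. We study two forms of access.

$\bullet$ \emph{Simulator.} The learner chooses $x_t$ freely. It outputs $\hat Q$, and its error is $\|\hat Q-Q^*\|_\infty$.

$\bullet$ \emph{Trajectory.} Here $s_1\sim\rho$ and the learner chooses only $a_t$. With probability $\gamma$ we have $s_{t+1}=s_t'$. Otherwise a restart is announced and $s_{t+1}\sim\rho$. The learner outputs $\hat V$, and its error is $|\hat V-V^*(\rho)|$.

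In both cases the learner also outputs a policy $\hat\pi$, whose \emph{loss} is $V^*(\rho)-V^{\hat\pi}(\rho)$.

\textbf{Strong-Contamination Attack Model.} The adversary knows the MDP, the algorithm, and the entire history, including $x_t$ and $r_t$. It then chooses $y_t$. Step $t$ is corrupted if $y_t\neq r_t$. For a known $\eps\in(0,1/2)$, one of the following budgets applies.

$\bullet$ \emph{Prefix budget}~\cite{MM24}. For every $t$, at most $\eps t$ of the first $t$ steps are corrupted. We put $K=\lceil\log_2(T+1)\rceil$ and $w=\sqrt T$.

$\bullet$ \emph{Window budget.} For a known integer $W\le T$, at most $\eps W$ of any $W$ consecutive steps are corrupted. We put $K=\lceil T/W\rceil$ and $w=W$. Taking $W=T$ gives the total budget.

Our subject is the error caused by corruption. We therefore work beyond a polynomial burn-in, after which sampling noise no longer dominates. For a failure probability $\delta\in(0,1/2]$ and a large constant $C_0$, the burn-in condition is
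\begin{equation}\label{eq:burn}
w\ge 2n_0,\qquad n_0=\big\lceil C_0N^2H^3\eps^{-3}\log(NT/\delta)\big\rceil .
\end{equation}
\begin{tcolorbox}
\begin{problem}
For each form of access and each budget, find the smallest error that can be guaranteed with probability $1-\delta$, both for a given kernel and in the worst case over kernels.
\end{problem}
\end{tcolorbox}

\section{Motivation}\label{sec:motivation}
We begin with what an adversary can hide. For $q\in[0,1]^{\mc X}$, let $\mc M_q$ be the MDP in which $x$ pays $q(x)^{-1/p}$ with probability $q(x)$, and pays $0$ otherwise. It has $\bar r\le1$ and $R=q^\beta$, where powers of vectors are taken entrywise. The \emph{eraser} is the adversary that replaces a nonzero reward by $0$ whenever its budget permits. The \emph{null run} is the learner's run on $\mc M_0$ without attack.

Divide time into blocks $B_1,\dots,B_K$. For the prefix budget, $B_k=\{2^{k-1},\dots,2^k-1\}$. For the window budget, the blocks are consecutive intervals of length $W$. If $B_K$ extends past $T$, continue the null run in any fixed way.

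\begin{lemma}(\textbf{Erasure})\label{lem:erase}
Let $U_1,U_2,\dots$ be i.i.d.\ uniform on $[0,1]$ and independent of the null run $(x_t)$. Call $t$ a \emph{hit} if $U_t<q(x_t)$, and let $Z_k$ count the hits in $B_k$. The run on $\mc M_q$ against the eraser can be coupled with the null run so that the learner's observations and outputs coincide on the event
\[
\mc G=\{Z_k\le\eps|B_k|/2\text{ for all }k\le K\}.
\]
\end{lemma}
\begin{proof}
Use the same randomness for the learner and the transitions in both runs. Let the reward at step $t$ be nonzero exactly when $U_t<q(x_t)$. By induction on $t$, the runs agree as long as the set of hits obeys the budget.

On $\mc G$ it does. For the prefix budget, the number of hits up to a time $t\in B_k$ is at most $\eps(2^k-1)/2\le\eps t$. For the window budget, any $W$ consecutive steps meet at most two blocks.
\end{proof}

\begin{tcolorbox}
\begin{theorem}(\textbf{Amplification is unavoidable})\label{thm:hard}
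Let $N\ge2$ and $\gamma\in(0,1)$. Let $\Psi$ be the factor in~\eqref{eq:Psi} for the given form of access. For the window budget, assume $\eps W\ge4\log(100K)$. For every learner, even one that knows $P$, there are an MDP with at most $N$ pairs and $\bar r\le1$, and an admissible adversary, such that with probability at least $1/4$ the error is at least
\[
cH\min\{1,\eps\Psi\}^{\beta}.
\]
The same statement holds for the loss of $\hat\pi$.
\end{theorem}
\end{tcolorbox}
\begin{proof}
Take $n$ states and $u\ge2$ actions, and let $\rho$ and every $P(\cdot|x)$ be uniform. Draw a uniformly random map $\theta:\mc S\to\mc A$, independently of the null run. Put $q(s,a)=q_0\mathbf 1\{a=\theta(s)\}$. Fix a small constant $c_1\le1/16$. We give two choices of $(n,u,q_0)$ for which $\Prob(\mc G)\ge0.95$. Below, $b=|B_k|$.

\textbf{Case I: a hidden action.} Let $n=1$ and $u=N$, so that the two forms of access coincide. Put
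\[
\phi=\min\{1,100K/N\},\qquad q_0=\min\{1,c_1\eps/\phi\}.
\]
In the null run, at most $N/100$ actions take up more than a $\phi$-fraction of some block. With probability at least $0.99$, the action $\theta$ is not among them. Condition on the null run and on such a $\theta$. Then $Z_k$ is binomial with mean at most $c_1\eps b$, and $\E e^{Z_k}\le e^{2c_1\eps b}$. The event $Z_k>\eps b/2$ implies $Z_k\ge1$, so by Markov's inequality its conditional probability is at most
\begin{equation}\label{eq:block}
\min\{c_1\eps b,\;e^{-\eps b/4}\}.
\end{equation}

\textbf{Case II: a hidden policy.} This case applies to trajectory access. Let
\[
u=\big\lfloor\sqrt{N/\log(eK)}\big\rfloor,\qquad n=\lfloor N/u\rfloor,\qquad q_0=\min\{1,c_1\eps u\}.
\]
We may assume $u\ge2$, since otherwise $\Psi_{\rm traj}\le3\Psi_{\rm sim}$. Note that $n/u\ge\frac12\log(eK)$.

Let $m(s,a)$ and $m(s)$ be the visit counts in $B_k$. For $\zeta\in(0,1]$ put $\kappa=1+q_0(e^\zeta-1)$. Averaging over the $U_t$ and over $\theta$ gives
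\[
\E[e^{\zeta Z_k}\mid\text{null run}]
=\prod_s\Big(1+\frac1u\sum_a(\kappa^{m(s,a)}-1)\Big)
\le\prod_s\Big(1+\frac{\kappa^{m(s)}-1}{u}\Big)
=\E_{\mc U}\,\kappa^{\sum_{s\in\mc U}m(s)} .
\]
Here $\mc U$ contains each state independently with probability $1/u$, and the inequality uses superadditivity of $j\mapsto\kappa^j-1$. The right side no longer involves the learner's actions. The states are i.i.d.\ uniform whatever the learner does, so
\[
\E e^{\zeta Z_k}\le\E_{\mc U}\Big(1+\frac{|\mc U|}{n}(\kappa-1)\Big)^b
\le\E_{\mc U}\,e^{|\mc U|b(\kappa-1)/n}
\le\exp\Big(\frac nu\big(e^{b(\kappa-1)/n}-1\big)\Big).
\]
Choose $\zeta=\min\{1,n/(2bq_0)\}$ and apply $e^z-1\le2z$ for $z\in[0,1]$ twice. The exponent is at most $4bq_0\zeta/u\le\zeta\eps b/4$. Hence
\[
\Prob(Z_k>\eps b/2)\le e^{-\zeta\eps b/4}\le\max\big\{e^{-\eps b/4},\,(eK)^{-1/(16c_1)}\big\},
\]
where we used $\eps n/(8q_0)\ge n/(8c_1u)$. Also $\E Z_k=bq_0/u\le c_1\eps b$. So this probability is at most~\eqref{eq:block} plus $(eK)^{-1/(16c_1)}$.

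\textbf{Summing over blocks.} The expression~\eqref{eq:block} is at most $\sqrt{c_1\eps b}\,e^{-\eps b/8}$. For the prefix budget, $b$ runs through powers of two, so the sum is $O(\sqrt{c_1})$ uniformly in $\eps$. For the window budget, the sum is at most $Ke^{-\eps W/4}\le0.01$. The extra terms in Case~II add at most $e^{-1/(16c_1)}$. Thus $\Prob(\mc G)\ge0.95$ in both cases, once $c_1$ is small.

\textbf{Error and loss.} Use the applicable case with the larger $q_0$, so that $q_0\ge c\min\{1,\eps\Psi\}$. The optimal value of $\mc M_q$ is $\Delta=Hq_0^\beta$. For the simulator, write $\hat V=\max_x\hat Q(x)$.

If the null run has $\hat V\ge\Delta/2$ with probability at least $1/2$, the learner fails on $\mc M_0$. Otherwise, Lemma~\ref{lem:erase} shows that it errs by at least $\Delta/2$ on $\mc M_q$ with probability at least $0.45$.

The policy output by the null run is independent of $\theta$, so its expected value in $\mc M_q$ is $\Delta/u\le\Delta/2$. By Markov's inequality, that value is below $3\Delta/4$ with probability at least $1/3$. The loss against the eraser is therefore at least $\Delta/4$ with probability at least $1/3-0.05>1/4$. In each claim, some fixed $\theta$ does at least as well as the random one.
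\end{proof}

The proof suggests that a learner has, in effect, only $K$ chances to look for a hidden reward. The next section shows how to use them optimally.

\section{The Robust Learning Algorithm}\label{sec:alg}
A \emph{design} is a distribution of visits that the learner can sustain. Let $\Lambda$ be the set of designs, and let $\mc D$ be the set of occupancy measures that determine the quantity to be estimated:
\[
\begin{array}{lll}
\text{simulator:}&\Lambda=\{\text{all distributions on }\mc X\},&\mc D=\{d_x^\pi:\text{all }x,\pi\};\\[1mm]
\text{trajectory:}&\Lambda=\{d^\pi_\rho:\text{all }\pi\},&\mc D=\Lambda.
\end{array}
\]
To \emph{follow} a design means to draw pairs i.i.d.\ from it, or to play the corresponding policy. Define
\begin{equation}\label{eq:omega}
\omega_K(\eps)=\inf_{\lambda_1,\dots,\lambda_K\in\Lambda}\ \max\Big\{\ip{d}{\tau^\beta}:\ d\in\mc D,\ \tau\in[0,1]^{\mc X},\ \max_{k\le K}\ip{\lambda_k}{\tau}\le\eps\Big\}.
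\end{equation}
One should read $\tau(x)$ as the fraction of rewards falsified at $x$. The constraints say that the attack is affordable under each of the $K$ designs. The objective is the damage it does to the value of some policy.

The algorithm has three stages.

$\bullet$ \textbf{Learning the Transitions.} The first $n_0$ steps ignore rewards. Put $\eta=\eps/(8H)$ and $m_0=\lceil C\eta^{-2}(N+\log(N/\delta))\rceil$. A pair is \emph{known} after $m_0$ visits, and $\hat P(\cdot|x)$ is then the empirical law of its first $m_0$ transitions. At unknown pairs $\hat P$ is uniform.

With a simulator, we visit each pair $m_0$ times. Along a trajectory, we explore as in~\cite{KS02}. Call the stretch between two restarts an episode. Before each episode, find a policy that maximizes the probability, under $\hat P$, that the episode visits an unknown pair. Stop if this probability is at most $\eps/4$, and otherwise play that policy. Steps left over before time $n_0$ are discarded. Hats will denote objects computed from the final $\hat P$.

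$\bullet$ \textbf{Following Designs in Long Phases.} Let $J=\lceil K/2\rceil$. For the prefix budget, phase $k\le J$ is $I_k=(2^{k-1}n_0,2^kn_0]$. For the window budget, the phases are consecutive intervals of length $\lfloor W/2\rfloor$ starting after step $n_0$. Under~\eqref{eq:burn} all phases end by time $T$, because $2^J\le2\sqrt T$ in the first case and $J\le T/W$ in the second. Each phase is long compared with the budget available during it:
\begin{equation}\label{eq:phase}
|I_k|\ge n_0,\quad\text{and at most $3\eps|I_k|$ steps of $I_k$ are corrupted.}
\end{equation}
We follow one design in each phase.

$\bullet$ \textbf{Fitting All Phases at Once.} Pooling the data would let the adversary concentrate its budget again, so we keep the phases separate. Let $\ell_k$ be the empirical distribution of the pairs visited in $I_k$. Let $\tilde F_{k,x}$ be the empirical distribution function of the rewards reported at $x$ in $I_k$. A family of distribution functions $(F'_x)$ is \emph{consistent} if
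\begin{equation}\label{eq:consistent}
\sum_{x:\,\ell_k(x)>0}\ell_k(x)\,\|F'_x-\tilde F_{k,x}\|_\infty\le4\eps\qquad\text{for every }k\le J.
\end{equation}
We select a consistent family whose largest $L^p$ norm is minimal. The minimum is attained, because laws with bounded $L^p$ norm form a weakly compact set, and both the norm and the constraints are weakly lower semicontinuous. If no family is consistent, the output is arbitrary. This is a form of minimum-distance estimation~\cite{DL88}.

\begin{algorithm}[t]
\caption{Robust learning with $\lceil K/2\rceil$ designs}\label{alg:main}
\begin{algorithmic}[1]
\State \textbf{Input:} $\eps$, $\delta$, $p$, $T$, and the type of budget.
\State Estimate $\hat P$ from the first $n_0$ steps.
\State Choose $\hat\lambda_1,\dots,\hat\lambda_J\in\hat\Lambda$ that attain the infimum defining $\hat\omega_J(\eps)$ within a factor of $2$.
\For{$k=1,\dots,J$}
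\State Follow the sampling distribution or policy of $\hat\lambda_k$ throughout $I_k$.
\EndFor
\State Select a family $(\hat F_x)$ of minimal norm satisfying~\eqref{eq:consistent}. Let $\hat R(x)$ be the mean of $\hat F_x$.
\State \textbf{Output:} the optimal values and an optimal policy of the MDP $(\hat P,\hat R)$.
\end{algorithmic}
\end{algorithm}

We can now state the main result.
\begin{tcolorbox}
\begin{theorem}(\textbf{Optimal error for every kernel})\label{thm:main}
Fix any $P$, $\rho$, $\gamma$ and $p$, either form of access, and either budget. Assume~\eqref{eq:burn}.
\begin{enumerate}
\item[(a)] For all reward distributions and every admissible adversary, with probability at least $1-\delta$, the error and the loss of Algorithm~\ref{alg:main} are at most $C\bar rH\omega_K(\eps)$.
\item[(b)] Let $\delta_0=\exp(-C_1(NH/\eps)^2\log(2N))$. For every learner, even one that knows $P$, there are reward distributions with $\bar r\le1$ and an admissible adversary for which the error is at least $cH\omega_K(\eps)$ with probability greater than $\delta_0$.
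\end{enumerate}
Thus, for $\delta\le\delta_0$, the minimax error for the kernel $P$ is $\Theta(\bar rH\omega_K(\eps))$.
\end{theorem}
\end{tcolorbox}
The next result bounds $\omega_K$ uniformly over kernels.
\begin{tcolorbox}
\begin{theorem}(\textbf{Worst-case rates})\label{thm:worst}
For every kernel, $\omega_K(\eps)\le C\min\{1,\eps\bar\Psi\}^\beta$, where, with $v=N/\log(eK)$,
\[
\bar\Psi_{\rm sim}=1+\frac NK,\qquad
\bar\Psi_{\rm traj}=1+\frac NK\log(eK)+\sqrt{v\log(e+v)} .
\]
\end{theorem}
\end{tcolorbox}
Both theorems are proved in Section~\ref{sec:proofs}.

\textbf{Discussion.} Take the prefix budget and $p=2$, as in~\cite{MM24}. With a simulator, Theorems~\ref{thm:hard}--\ref{thm:worst} show that for $\delta<1/4$ the worst-case error after burn-in is of order
\[
\frac{\bar r}{1-\gamma}\min\left\{1,\ \sqrt{\eps\Big(1+\frac{|\mc S||\mc A|}{\log T}\Big)}\right\}.
\]
The synchronous error is the limit, and it is approached only logarithmically fast.

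Along a trajectory there is a further obstacle. The amplification falls roughly as $N/\log T$ until it reaches about $\sqrt N$. After that it falls only as $\sqrt{N/\log\log T}$, up to a logarithm of this quantity. Fix $\gamma$, $\delta<1/4$, a large constant $L$, and an $\eps$ that is small in terms of $L$. The number of samples needed to guarantee error $L\bar rH\sqrt\eps$ on all MDPs with $N$ pairs is then
\[
\exp(\Theta(N))\ \text{ with a simulator},\qquad \exp(\exp(\Theta(N)))\ \text{ along a trajectory}.
\]
On the MDPs used in Theorem~\ref{thm:hard}, uniformly random actions give i.i.d.\ uniform pairs. Under Huber contamination, polynomially many samples therefore suffice on the same MDPs~\cite{MM26}.

For window budgets these effects appear at polynomial sample sizes. A simulator removes the amplification once $T\ge NW$. A trajectory reduces it to $O(\sqrt N\log N)$ once $T\ge\sqrt N\,W$. For small $\eps$, reducing it further to $N^{1/2-\alpha}$, with $0<\alpha\le1/2$, requires $T/W\ge\exp(\Omega(N^{2\alpha}))$.

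\begin{remark}
The threshold $\delta_0$ does not depend on $T$, and $\log(1/\delta_0)$ is polynomial in $N$, $H$ and $1/\eps$. So the burn-in is still polynomial at $\delta=\delta_0$. At constant confidence, the only lower bound we prove is the worst-case one in Theorem~\ref{thm:hard}.
\end{remark}

\begin{remark}
Algorithm~\ref{alg:main} is model-based, and we make no claim about its running time. The worst-case simulator rate needs no model. Taking the designs to be uniform on $J$ groups of pairs, the proof below gives $\|\hat R-R\|_\infty\le C\bar r\min\{1,\eps\Psi_{\rm sim}\}^\beta$. The table $\hat R$ can then replace the observed rewards in ordinary Q-learning.
\end{remark}

\section{Proofs of Theorems~\ref{thm:main} and~\ref{thm:worst}}\label{sec:proofs}
We first show that $\omega_K$ is insensitive to constant factors. We then control the transitions and the rewards separately, which gives the upper bound. The lower bound and the geometric estimates come last.

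\begin{lemma}(\textbf{Regularity})\label{lem:reg}
The quantity $\omega_K(\eps)$ is nonincreasing in $K$, and for every $a\ge1$,
\[
\omega_K(\eps)\ge\eps,\qquad \omega_K(a\eps)\le a\,\omega_K(\eps),\qquad \omega_{\lceil K/2\rceil}(\eps)\le2\,\omega_K(\eps).
\]
\end{lemma}
\begin{proof}
Adding a design adds a constraint, which gives monotonicity. The first inequality follows by taking $\tau\equiv\eps$, and the second by replacing $\tau$ with $\tau/a$. For the third, group $K$ designs in pairs and replace each pair by its average, which lies in the convex set $\Lambda$. A vector $\tau$ that is feasible for the averages at level $\eps$ is feasible for the original designs at level $2\eps$.
\end{proof}

\noindent$\bullet$ \textbf{Bounding the Effect of the Transitions.}

\begin{lemma}(\textbf{Model Accuracy})\label{lem:model}
With probability at least $1-\delta/3$, the first stage stops within $n_0$ steps and the following holds. Every $d\in\mc D$ is within $\eps$, in $\ell_1$, of the measure $\hat d$ that has the same policy and start under $\hat P$.
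\end{lemma}
\begin{proof}
Apply Hoeffding's inequality with a union bound over pairs and over subsets of $\mc S$. With probability at least $1-\delta/6$, every pair has $\|\hat P(\cdot|x)-P(\cdot|x)\|_1\le\eta$ once it is known.

Suppose this accuracy holds at the currently known pairs. An episode has mean length $H$, and the law of its last pair is the occupancy measure. Let $h^\pi$ and $\hat h^\pi$ be the probabilities that an episode visits an unknown pair under $P$ and under $\hat P$. Couple the two episodes step by step. They separate at a known pair with probability at most $H\eta=\eps/8$. Therefore
\[
|h^\pi-\hat h^\pi|\le\eps/8,\qquad \|d-\hat d\|_1\le2(\hat h^\pi+\eps/8).
\]
When the stage stops, $\hat h^\pi\le\eps/4$ for all $\pi$, and the claimed accuracy follows.

The simulator uses $Nm_0\le n_0$ steps. Along a trajectory, each episode played under the above accuracy visits an unknown pair with conditional probability at least $\eps/8$. At most $Nm_0$ episodes can do so. By Chernoff bounds, outside a further event of probability $\delta/6$, the stage lasts $O(Nm_0/\eps)$ episodes and $O(HNm_0/\eps)$ steps. This is at most $n_0$ when $C_0$ is large.
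\end{proof}

The next lemma is needed for both bounds. Its first part says that over a long interval, even an adaptive learner behaves like a single design.

\begin{lemma}(\textbf{Visit Frequencies})\label{lem:freq}
Let $\ell$ be the empirical distribution of the pairs visited in a fixed interval of $b$ steps. Each of the following fails with probability at most $4N\exp(-b\eps^2/(32N^2H^2))$.
\begin{enumerate}
\item[(i)] For any learner, $\|\ell-\lambda\|_1\le\eps$ for some $\lambda\in\Lambda$.
\item[(ii)] If the learner follows a design $\lambda\in\Lambda$ chosen before the interval, then $\|\ell-\lambda\|_1\le\eps$.
\end{enumerate}
\end{lemma}
\begin{proof}
For the simulator, (i) is trivial and (ii) follows from Hoeffding's inequality. Consider a trajectory. We may assume $b\ge4NH/\eps$, since otherwise the bound exceeds $1$.

Let $\ell(s)$ be the state marginal of $\ell$. In (ii), let $\pi$ be the policy played. In (i), let $\pi(a|s)=\ell(s,a)/\ell(s)$, chosen arbitrarily when $\ell(s)=0$. Put
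\[
e_1(s)=\ell(s)-(1-\gamma)\rho(s)-\gamma\sum_x\ell(x)P(s|x),\qquad e_2(s,a)=\ell(s,a)-\ell(s)\pi(a|s).
\]
Up to a boundary term of size at most $1/b$, each $e_1(s)$ is an average of $b$ martingale differences in $[-1,1]$. In (ii), each $e_2(s,a)$ is such an average too, and in (i) it is zero. By Azuma--Hoeffding, all these averages are at most $\eps/(4NH)$ in magnitude, except with the stated probability. In that case $\|e_1\|_1+\|e_2\|_1\le\eps/H$.

The map
\[
(\Phi\mu)(s,a)=\pi(a|s)\Big[(1-\gamma)\rho(s)+\gamma\sum_x\mu(x)P(s|x)\Big]
\]
is a $\gamma$-contraction in $\ell_1$ with fixed point $d^\pi_\rho$. Since $\|\ell-\Phi\ell\|_1\le\|e_1\|_1+\|e_2\|_1$, we obtain $\|\ell-d^\pi_\rho\|_1\le\eps$.
\end{proof}

\noindent$\bullet$ \textbf{Bounding the Effect of Corruption.}

\begin{lemma}(\textbf{Reward Accuracy})\label{lem:reward}
Let $\tau(x)=\|\hat F_x-F_x\|_\infty$. With probability at least $1-\delta/3$,
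\[
\max_{k\le J}\ip{\ell_k}{\tau}\le8\eps\qquad\text{and}\qquad |\hat R(x)-R(x)|\le2\bar r\,\tau(x)^\beta\ \text{ for all }x.
\]
\end{lemma}
\begin{proof}
The algorithm chooses its visits without using rewards. Conditionally on all visits, the clean rewards are therefore independent with laws $F_{x_t}$. Let $F_{k,x}$ be their empirical distribution function at $x$ in phase $k$.

The Dvoretzky--Kiefer--Wolfowitz inequality~\cite{Mas90} states that an empirical distribution function of $n$ i.i.d.\ samples has uniform error above $z$ with probability at most $2e^{-2nz^2}$. Apply it to each $(k,x)$ and use Cauchy--Schwarz. With probability at least $1-\delta/3$, for all $k$,
\[
\sum_x\ell_k(x)\|F_{k,x}-F_x\|_\infty\le\sqrt{\frac{N\log(6NK/\delta)}{2|I_k|}}\le\eps .
\]
Changing one reward changes the left side by at most $1/|I_k|$. By~\eqref{eq:phase}, the true family $(F_x)$ is then consistent. The triangle inequality gives the first claim, and minimality shows that every $\hat F_x$ has $L^p$ norm at most $\bar r$.

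Now let $F$ and $F'$ have $L^p$ norm at most $\bar r$ and uniform distance $\tau$. The mean of $F$ minus the mean of $F'$ is
\[
\int_{\mathbb R}(F'-F)\le\int_0^\infty\min\{\tau,1-F(z)\}\,dz+\int_{-\infty}^0\min\{\tau,F'(z)\}\,dz .
\]
The first term equals $\int_{1-\tau}^1(F^{-1}(y))_+\,dy$, which is at most $\bar r\tau^\beta$ by H\"older's inequality. The second term is bounded in the same way. Exchanging $F$ and $F'$ gives the second claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
Work on the events of Lemmas~\ref{lem:model} and~\ref{lem:reward}, and of Lemma~\ref{lem:freq}(ii) for all $J$ phases. Together they have probability at least $1-\delta$.

Each element of $\Lambda$ is within $\eps$ of an element of $\hat\Lambda$, and each element of $\hat{\mc D}$ is within $\eps$ of an element of $\mc D$. With Lemma~\ref{lem:reg}, this gives
\[
\hat\omega_J(\eps)\le\omega_J(2\eps)+\eps\le5\,\omega_K(\eps).
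\]
We also have $\|\ell_k-\hat\lambda_k\|_1\le2\eps$, so $\ip{\hat\lambda_k}{\tau}\le10\eps$ for all $k$. Thus $\tau/10$ is feasible for the designs chosen in line~3, and every $\hat d\in\hat{\mc D}$ satisfies
\[
\ip{\hat d}{\tau^\beta}\le20\,\hat\omega_J(\eps)\le100\,\omega_K(\eps).
\]
For each $d\in\mc D$ and the corresponding $\hat d$, it follows that
\[
|\ip{\hat d}{\hat R}-\ip{d}{R}|\le2\bar r\ip{\hat d}{\tau^\beta}+\bar r\eps\le201\,\bar r\,\omega_K(\eps).
\]
So the values of all policies are estimated within $201\bar rH\omega_K(\eps)$. Maximizing over policies bounds the error by this amount, and the loss by twice this amount.
\end{proof}

\noindent$\bullet$ \textbf{The Matching Lower Bound.} We read the designs off the null run. This is the classical device for showing that adaptivity does not help in linear recovery problems~\cite{Bak71}.

\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
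Use the blocks $B_k$ of Section~\ref{sec:motivation}, and now let $\ell_k$ be the visit frequencies of the null run in $B_k$. Put $n_1=C(NH/\eps)^2\log(2N)$, and call a block \emph{long} if it has at least $n_1$ steps. For the window budget all blocks are long, by~\eqref{eq:burn}. For the prefix budget, the short blocks contain fewer than $2n_1$ steps in total. If $C$ and then $C_0$ are large,
\begin{equation}\label{eq:long}
\sum_{B_k\text{ long}}4Ne^{-|B_k|\eps^2/(32N^2H^2)}\le\frac14,\qquad\sum_{B_k\text{ long}}e^{-\eps|B_k|/4}\le\frac12 .
\end{equation}
For the prefix budget this follows from geometric growth, and for the window budget from~\eqref{eq:burn}.

Let $\Delta=H\omega_K(\eps)/24$. Call the output \emph{small} if $\|\hat Q\|_\infty$, respectively $|\hat V|$, is less than $\Delta/2$. We may assume that the null output is small with probability at least $3/4$, since otherwise the learner fails on $\mc M_0$. By Lemma~\ref{lem:freq}(i) and~\eqref{eq:long}, with probability at least $1/2$ the output is small and each long block has $\ell_k$ within $\eps$ of a design.

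On this event, the definition of $\omega_K$ supplies a $\tau\in[0,1]^{\mc X}$ with $\max_{d\in\mc D}\ip d{\tau^\beta}\ge\omega_K(\eps)$ and $\ip{\ell_k}\tau\le2\eps$ for all long blocks. Round each entry of $\tau$ up to a positive multiple of $\eps$. There are at most $\lceil1/\eps\rceil^N$ possible results. Hence there is a \emph{deterministic} $\tau'\in[0,3/2]^{\mc X}$ with $\max_{d\in\mc D}\ip d{(\tau')^\beta}\ge\omega_K(\eps)$ for which the event
\[
\mc E=\{\text{the output is small, and }\ip{\ell_k}{\tau'}\le3\eps\text{ for all long }B_k\}
\]
has probability at least $\frac12\lceil1/\eps\rceil^{-N}$.

Take $q=\tau'/24\le1/2$, and condition on a null run in $\mc E$. Hits are then independent across steps. In a long block, $Z_k$ has mean at most $\eps|B_k|/8$, so $\E e^{Z_k}\le e^{\eps|B_k|/4}$ and $\Prob(Z_k>\eps|B_k|/2)\le e^{-\eps|B_k|/4}$. The short blocks contain no hit with probability at least $4^{-n_1}$. By~\eqref{eq:long},
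\[
\Prob(\mc E\cap\mc G)\ge\tfrac14\lceil1/\eps\rceil^{-N}4^{-n_1}>\delta_0
\]
for large $C_1$. On this event, Lemma~\ref{lem:erase} shows that the output on $\mc M_q$ against the eraser is small. But in $\mc M_q$, the quantity $\max_xQ^*(x)$, respectively $V^*(\rho)$, equals $H\max_{d\in\mc D}\ip d{q^\beta}\ge\Delta$. The error is therefore at least $\Delta/2$.
\end{proof}

\noindent$\bullet$ \textbf{Covering All Policies with Few Designs.} Say that points $\lambda_i\in\Lambda$ form a \emph{$\psi$-cover} if every $\mu\in\Lambda$ satisfies $\mu\le\sum_i\alpha_i\lambda_i$ entrywise, for some $\alpha_i\ge0$ with $\sum_i\alpha_i\le\psi$.

\begin{lemma}(\textbf{Covering})\label{lem:cover}
Let $\Lambda\subset\mathbb R_+^N$ be nonempty, compact and convex, and let $K,m\ge1$ be integers.
\begin{enumerate}
\item[(i)] There is a $7\big(\sqrt N+\frac NK\log(eK)\big)$-cover with $K+1$ points.
\item[(ii)] There is a $\big(2\sqrt{N/m}+1\big)$-cover with at most $\binom{N+m}m$ points.
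\end{enumerate}
\end{lemma}
Part~(ii) is a version, for nonnegative vectors, of Barvinok's theorem~\cite{Bar12}, and we give a short direct proof. Part~(i) handles fewer points than dimensions, which is the relevant regime when $\log T<N$. Both start from a log-barrier design, of the kind used for exploration in~\cite{LYCF24}.

\begin{proof}
Delete the coordinates that vanish on all of $\Lambda$. Let $\bar\mu$ maximize $\sum_x\log\mu(x)$ over $\Lambda$. First-order optimality gives
\begin{equation}\label{eq:barrier}
\sum_x\mu(x)/\bar\mu(x)\le N\qquad\text{for all }\mu\in\Lambda.
\end{equation}

\textbf{Part (i).} Choose $\lambda_1,\dots,\lambda_K\in\Lambda$ to maximize $\sum_x\log g(x)$, where $g(x)=\max_k\lambda_k(x)$. Assign each $x$ to an index $k(x)$ that attains this maximum. Some index $k_0$ receives at most $N/K$ coordinates.

Fix $\mu\in\Lambda$ and put $f(x)=\mu(x)/g(x)$. For $t\in(0,1/2]$, replace $\lambda_{k_0}$ by $(1-t)\lambda_{k_0}+t\mu$. Let $a_x=1-t$ if $k(x)=k_0$, and $a_x=1$ otherwise. The new maximum at $x$ is at least
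\[
\max\{a_xg(x),\,t\mu(x)\}\ge a_xg(x)\max\{1,tf(x)\}.
\]
The objective cannot have increased, so
\[
\sum_x\log\max\{1,tf(x)\}\le\frac NK\log\frac1{1-t}\le\frac{2tN}K .
\]
Let $f_j$ be the $j$-th largest entry of $f$. If $f_j\ge2e$, the choice $t=e/f_j$ makes the left side at least $j$. In all cases, therefore,
\begin{equation}\label{eq:weak}
f_j\le2e\Big(1+\frac N{Kj}\Big).
\end{equation}
Let $h=\min\{K,\sqrt N\}$ and $E=\{x:\mu(x)>(N/h)\bar\mu(x)\}$. By~\eqref{eq:barrier}, $|E|\le h$. Entrywise,
\[
\mu\le\frac Nh\,\bar\mu+\sum_{x\in E}f(x)\,\lambda_{k(x)} .
\]
By~\eqref{eq:weak}, the total weight is at most $\frac NK+\sqrt N+2e\sqrt N+2e\frac NK\log(eK)$. This proves~(i).

\textbf{Part (ii).} Let $u=\sqrt{N/m}$, and take products and ratios of vectors entrywise. Consider the nonzero vectors $z$ with nonnegative integer entries and $\|z\|_1\le m$. For each such $z$, select one point of $\Lambda$ that dominates $uz\bar\mu$, if there is one. Together with $\bar\mu$, this gives at most $\binom{N+m}m$ points.

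Given $\mu\in\Lambda$, let $z=\lfloor\mu/(u\bar\mu)\rfloor$. By~\eqref{eq:barrier}, $\|z\|_1\le N/u=um$. So $z$ is a sum of at most $u+1$ vectors $z_i$ of the above kind. Each $uz_i\bar\mu$ is dominated by $\mu$, and hence by a selected point. Since $\mu\le u\bar\mu+\sum_iuz_i\bar\mu$, the total weight is at most $2u+1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:worst}]
For the simulator, split $\mc X$ into at most $K$ groups of size at most $\lceil N/K\rceil$, and take the uniform distribution on each. Every feasible $\tau$ then has entries at most $\min\{1,\eps\lceil N/K\rceil\}$, and the claim follows.

For a trajectory, take a $\psi$-cover as the designs. For every $d\in\Lambda$ and feasible $\tau$, Jensen's inequality gives
\[
\ip d{\tau^\beta}\le\ip d\tau^\beta\le\min\{1,\eps\psi\}^\beta .
\]
Put $m=\lfloor\log(eK)/(10\log(e+v))\rfloor$.

If $m=0$, then $N\le10v\log(e+v)$. Lemma~\ref{lem:cover}(i) gives the claim, because $\omega_K\le2\omega_{K+1}$ by Lemma~\ref{lem:reg}.

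If $m\ge1$, then $\log(eK)\ge10$ and $N/m\le20v\log(e+v)$. Hence
\[
\log\binom{N+m}m\le m\log\big(e(1+N/m)\big)\le6m\log(e+v)\le0.6\log(eK)\le\log K .
\]
The cover in Lemma~\ref{lem:cover}(ii) thus has at most $K$ points, and it gives the claim.
\end{proof}

\section{Learning While Acting}\label{sec:regret}
We finish by charging the learner for its exploration. Consider trajectory access, the prefix budget, and $\bar r\le1$. The regret with respect to the true rewards is
\[
\mathrm{Reg}(T)=T(1-\gamma)V^*(\rho)-\E\sum_{t\le T}R(x_t).
\]
Call an MDP \emph{separated} if, for each deterministic policy, $(1-\gamma)(V^*(\rho)-V^\pi(\rho))$ is either zero or at least $15\eps^\beta$. Under a total budget, the adversary can erase the first $\eps T$ rewards, which forces linear regret even on separated instances. The prefix budget leads to a different answer.

Define $\Pi(z)=1$ for $0<z\le e$, and $\Pi(z)=\log z\cdot\Pi(\log z)$ for $z>e$. Thus $\Pi(T)=\log T\cdot\log\log T\cdots$, a product familiar from unbounded search~\cite{BY76}. In this section constants may depend on $\mc S,\mc A,\gamma,\eps$ and $p$, but not on $T$.

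\begin{tcolorbox}
\begin{theorem}(\textbf{Regret})\label{thm:regret}
On separated MDPs, against every admissible adversary:
\begin{enumerate}
\item[(a)] a learner that knows $T$ can guarantee $\mathrm{Reg}(T)=O(\log T)$;
\item[(b)] a learner that does not know $T$ can guarantee $\mathrm{Reg}(T)=O(T/\Pi(T))$.
\end{enumerate}
If $15\eps^\beta\le1/4$, no learner that does not know $T$ can guarantee $o(T/\Pi(T))$, even with one state and two actions.
\end{theorem}
\end{tcolorbox}
\begin{proof}
We first record properties of $\Pi$. Its logarithmic derivative $\chi(z)=z\Pi'(z)/\Pi(z)$ vanishes below $e$, and satisfies $\chi(z)=(1+\chi(\log z))/\log z$ almost everywhere above $e$. By induction $0\le\chi\le1$. It follows that $\Pi(T)\le\log^2T$ and $\Pi(\sqrt T)\ge\Pi(T)/4$ for large $T$. By substitution, the increasing function
\[
G(t)=\int_1^t\frac{dz}{z\,\Pi(z)}\qquad\text{satisfies}\qquad G(e^t)=G(t)+1\quad(t\ge1).
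\]

\textbf{Audits.} An \emph{audit} at time $n$ plays the $i$-th deterministic policy on $(2^{i-1}n,2^in]$, for each $i$ in turn. It ends at time $Ln$, where $L=2^{|\mc A|^{|\mc S|}}$. It returns the policy with the highest average reported reward, after clipping at $\pm\eps^{-1/p}$.

Clipping moves each mean by at most $\eps^\beta$. Corruption moves each average by at most $2\eps\cdot2\eps^{-1/p}=4\eps^\beta$. By Lemma~\ref{lem:freq}(ii) and Hoeffding's inequality, sampling adds at most $2\eps^\beta$, except with probability $Ce^{-cn}$. Outside that event every average is within $7\eps^\beta$ of $(1-\gamma)V^\pi(\rho)$, so the returned policy is optimal from $\rho$.

Because of restarts, the law of the pair visited under a fixed $\pi$ approaches $d^\pi_\rho$ at the geometric rate $\gamma$. Following an optimal policy for a stretch of any length therefore costs $O(1)$ regret. One audit at time $\lceil c^{-1}\log T\rceil$ proves~(a).

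\textbf{Unknown horizon.} Draw $U$ uniformly from $[0,1]$ and let $t_j=G^{-1}(j+U)$, so that $t_{j+1}=e^{t_j}$. Start an audit at $\lceil t_j\rceil$ for every $j\ge j_0$, where $j_0$ is large enough that audits do not overlap. Between audits, follow the latest output.

A large time $t$ lies in an audit only if some $t_j\in[t/(2L),t]$. This has probability at most
\[
G(t)-G(t/(2L))\le\frac{\log(2L)}{\Pi(t/(2L))}.
\]
Otherwise, the latest audit began no earlier than $\log(t-1)$, so given $U$ its output is wrong with probability $O(t^{-c})$. There are $O(\log T)$ stretches between audits up to time $T$. Bound the first $2L\sqrt T$ steps trivially and sum over the rest. This proves~(b).

\textbf{Lower bound.} Let action $1$ always pay $1/2$. Action $2$ pays $0$ in instance~A, and is Bernoulli$(3/4)$ in instance~B. Both instances are separated. Suppose the regret on~A, without attack, is $o(T/\Pi(T))$. The expected number of plays of action $2$ by time $t$ is then $o(t/\Pi(t))$.

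For large $T$, choose a power of two $m\in(\frac14\log\log T,\frac12\log\log T]$. Consider the blocks $B_k$ with $k\le K$ and $|B_k|\ge m$. By Markov's inequality, the probability that action $2$ is played more than $\eps|B_k|/2$ times in one of them is at most
\[
o(1)\sum_{k}\frac1{\Pi(2^k)}\le o(1)\,\big(G(2T)-G(m)\big)=o(1),
\]
since $G(2T)-G(m)\le3$ for large $T$.

On~B, let the adversary erase the rewards of action $2$ whenever it can. Couple the runs as in Lemma~\ref{lem:erase}. Independently of the run on~A, there is no hit before time $m$ with probability at least $4^{-m}$. So with probability at least $\frac124^{-m}$ the runs coincide up to $T$, and action $2$ is played at most $m+\eps T$ times. The regret on~B is therefore $\Omega(4^{-m}T)=\Omega(T/\log^{0.7}T)$, which is not $o(T/\Pi(T))$.
\end{proof}

\section{Conclusion}
Under strong contamination, the accuracy of asynchronous learning is governed by how well $K$ designs can monitor all policies. A budget on every prefix allows about $\log T$ designs. This is enough to recover the synchronous error, but only after exponentially many samples with a simulator, and doubly exponentially many along a trajectory. Some questions remain open. Logarithmic factors separate $\Psi_{\rm traj}$ from $\bar\Psi_{\rm traj}$, the characterization for a fixed kernel is proved only at high confidence, and we have not optimized the burn-in. It would also be useful to extend the theory to corrupted transitions and to function approximation.

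\end{document}
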